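# A uniform bound on the number of arcs and exact representation formulas for optimal control problems with piecewise affine state costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with dynamics $\dot x=u$ whose running cost is a constant positive definite quadratic form in the control plus a lower semicontinuous function of the state with finitely many affine pieces. The state cost may be non-convex, discontinuous, and infinite on polyhedral obstacles. We prove that every optimal trajectory consists of at most $N(m)$ parabolic arcs, where $m$ is the number of affine functions that describe the state cost. The bound does not depend on the dimension, the coefficients, the time horizon, or the initial cost. As a consequence, each combinatorial type of state cost has one exact semialgebraic representation formula, valid for all coefficients and in all dimensions. This gives a Lax–Oleinik-type formula in general, and a Hopf-type formula when both costs are convex. The proof is by contradiction and does not provide an explicit value of $N(m)$.

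## 1 Introduction

Many methods for trajectory planning and robot control are assembled from optimal control problems that can be solved exactly. We study the problem

$$V(x,t)=\inf\Big\{\int_0^t\Big(\tfrac12\|\dot x(s)\|_{M^{-1}}^2+W(x(s))\Big)ds+\Phi(x(0)):\ x(t)=x\Big\},\tag{1.1}$$

where $M$ is a symmetric positive definite $n\times n$ matrix, $\|v\|_M^2=\langle v,Mv\rangle$, $W$ is the state cost, and $\Phi$ is the initial cost. If $W$ and $\Phi$ are Lipschitz, then $V$ is a viscosity solution [3] of the Hamilton–Jacobi partial differential equation (HJ PDE)

$$\partial_tV+\tfrac12\|\nabla_xV\|_M^2-W(x)=0,\qquad V(\cdot,0)=\Phi.\tag{1.2}$$

The cost of solving (1.2) on a grid is exponential in $n$. Grid-free methods therefore rely on exactly solvable building blocks, such as the Hopf formula for $W=0$ [8] and min-plus combinations of linear-quadratic problems [10]. Chen, Darbon and Meng [6] found a building block with a non-smooth state cost. They assume that, in affine coordinates where $M$ is the identity, $W$ is a sum of convex, positively homogeneous functions of one variable. Each coordinate of an optimal trajectory then has at most three parabolic arcs, whatever the parameters are. This is why a single formula covers their whole class.

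Whether such a formula exists without separability or convexity depends on whether the number of arcs stays bounded. Optimal trajectories of simple problems can chatter [15], and a finite arc structure is often taken as a hypothesis (see, e.g., [1]). Finiteness is known for separated continuous linear programs [12], for geodesics around an analytic obstacle [2], and for planar shortest paths with piecewise constant weights [11]. For piecewise affine differential equations with continuous right-hand side, it is proved in [5], and bounds that are robust in the parameters are given in [13]. The force in (1.1), however, is discontinuous. The closest variational result known to us is due to Colombo [7]. For certain discontinuous potentials attached to Voronoi decompositions, he shows that each local minimizer is $C^{1,1}$ away from finitely many times.

In this paper, we show that neither separability nor convexity is needed. For every lower semicontinuous $W$ with finitely many affine pieces, the number of arcs is bounded in terms of the number of affine functions describing $W$ alone. In particular, the bound survives arbitrarily thin cells, arbitrarily steep slopes, and arbitrarily long horizons. The class includes all ReLU networks and all finite families of polyhedral obstacles.

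The proof uses three known ideas: the monotonicity formula of Weiss [14], the shortcut through a convex cell familiar from weighted regions [11], and the variational principle of Ekeland [9]. The main new step is a gap estimate (Lemma A.4). It turns a small deviation from a parabola into a deviation bounded by a much smaller number from a finite list.

The paper is organized as follows. In Section 2, we state and prove the bound, derive the representation formulas, and treat time-dependent costs. In Section 3, we discuss evaluation in high dimensions. Section 4 is a summary. The lemmas on which the bound rests are proved in the Appendix.

## 2 Analytical solutions

### 2.1 Optimal trajectories

A *pattern of size $m$* is a set $\mathcal P$ of pairs $(i,T)$ with $i\in\{1,\dots,m\}$ and $T\subset\{1,\dots,m\}$. For $u\in\mathbb R^m$, define
$$W_{\mathcal P}(u)=\min\{u_i:\ (i,T)\in\mathcal P,\ u_k\le0\text{ for all }k\in T\},\qquad\min\emptyset=+\infty .$$
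We call $W$ *piecewise affine of size $m$* if $W(x)=W_{\mathcal P}(Ax+b)$ for some such $\mathcal P$, some $A\in\mathbb R^{m\times n}$ and some $b\in\mathbb R^m$. Thus
$$W(x)=\min\{\ell_j(x):\ x\in C_j\},\tag{2.1}$$
where the $\ell_j$ are affine, the $C_j$ are closed convex polyhedra, and the total number of their faces is bounded in terms of $m$. Every lower semicontinuous function that is affine on each of finitely many relatively open polyhedra, and $+\infty$ elsewhere, has this form. For a ReLU network, $m$ is bounded in terms of the number of neurons.

A *parabola* is a polynomial map of degree at most two. An *action minimizer* is an $H^1$ curve on a compact interval for which the integral in (1.1) is finite, and minimal among curves with the same endpoints. Every optimal trajectory of (1.1) with finite cost is an action minimizer.

**Theorem 2.1.** *For every $m$ there is an integer $N(m)$ with the following property. Let $n\ge1$, let $M$ be symmetric positive definite, and let $W$ be piecewise affine of size $m$ on $\mathbb R^n$. Then every action minimizer is a concatenation of at most $N(m)$ arcs of parabolas.*

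*Proof.* By a linear change of variables, we may assume $M=I$. Let $\Sigma$ be the set of interior times that have no neighborhood on which the minimizer $x(\cdot)$ is a parabola. Suppose that the theorem fails for some $m$. Then there is a sequence of problems, indexed by $\nu$, in which $\Sigma$ has at least $2^\nu$ points.

Here and in the Appendix, all objects depend on $\nu$, including the dimension. The constants $C,c>0$ do not. The symbols $O$ and $o$ refer to $\nu\to\infty$ and are uniform in the time variables. We pass to subsequences freely.

For an interval $J\subset(0,\infty)$, let $\#J$ be the number of dyadic intervals $[2^i,2^{i+1}]\subset J$ that meet $\Sigma$. We call $J$ *long* if $\#J\to\infty$. By Lemma A.1, a long interval exists after a translation, and possibly a reversal, of time.

We say that $\mathrm H(\lambda)$ holds if there are a long interval $I=[t_-,t_+]$, a parabola $\pi$ with acceleration $a=\ddot\pi$, and a scalar parabola $\omega$, such that the functions
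$$\xi=x-\pi,\qquad h=W(x)-\langle a,x\rangle-\omega$$
satisfy, for all $t\in I$,
$$|\xi(t)|\le\lambda t^2,\qquad h(t)\ge-\lambda^2t^2,\qquad\int_{t_-}^t\big(\tfrac12|\dot\xi|^2+|h|\big)\le\lambda^2t^3.\tag{2.2}$$
The domain of $W$ is closed, so $W(x(\cdot))$ is finite everywhere, and hence bounded. Therefore $\mathrm H(\lambda)$ holds for some sequence $\lambda>0$. On the other hand, $\mathrm H(0)$ is impossible, since $x$ is not a parabola on a long interval.

Let $G$ range over the nonempty closed faces of the $C_j$, where each face remembers its index $j$. Let $Q_G$ be the orthogonal projection onto the direction space of $G$, and let $Q_G^\perp=I-Q_G$. Write $\Pi_P$ for the nearest point map onto a closed convex set $P$, and put
$$\ell_G=\ell_j\circ\Pi_{\operatorname{aff}G},\qquad a_G=\nabla\ell_G .$$
Let $\mathcal S$ be the set of all numbers
$$|a_G-a_{G'}|,\qquad|Q_{G'}^\perp a_G|,\qquad\big||a_G|^2-|a_{G'}|^2\big|^{1/2}.$$
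It contains $0$ and has $O(1)$ elements.

Assume $\mathrm H(\lambda)$ with $\lambda>0$. Replacing $x$ by $x/\lambda$ and $W$ by $\lambda^{-2}W(\lambda\,\cdot)$ turns it into $\mathrm H(1)$ and divides $\mathcal S$ by $\lambda$. We apply Lemmas A.3 and A.4 and scale back. This gives $\mathrm H(C\varepsilon)$ for some $\varepsilon\in\mathcal S$ with $\varepsilon=o(\lambda)$. If $\varepsilon>0$, we repeat the argument with $\lambda=C\varepsilon$. Each round produces a strictly smaller element of $\mathcal S$. After $O(1)$ rounds we reach $\mathrm H(0)$, a contradiction. ∎

**Remark 2.1.** Minimality is essential. For $W(x)=-|x|$ on $\mathbb R$, small solutions of the Euler–Lagrange equation switch arbitrarily often on $[0,1]$.

### 2.2 Representation formulas

Fix a pattern $\mathcal P$ of size $m$. For $u,v\in\mathbb R^m$, a positive semidefinite $m\times m$ matrix $K$, $t>0$, and $\kappa\in[0,\infty]$, define
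$$\Theta_\kappa(u,v,K,t)=\inf_\mu\Big\{\frac{\langle\mu(0),K\mu(0)\rangle}{2\kappa}+\int_0^t\Big(\tfrac12\langle\dot\mu,K\dot\mu\rangle+W_{\mathcal P}\big(u-(t-s)v+K\mu\big)\Big)ds\Big\}.\tag{2.3}$$
The infimum is over continuous curves $\mu:[0,t]\to\mathbb R^m$ with $\mu(t)=0$ and at most $N(m)$ parabolic arcs. For $\kappa=\infty$ the first term is omitted. For $\kappa=0$ it is replaced by the constraint $\mu(0)=0$. Problem (2.3) is finite-dimensional and does not involve $n$.

**Proposition 2.2.** *The extended-valued function $\Theta$ is semialgebraic in $(\kappa,u,v,K,t)$. Let $W(x)=W_{\mathcal P}(Ax+b)$ and $K=AMA^T$. Then the following statements hold for $t>0$.*

*(a) The least action from $y$ to $x$ in time $t$ is*
$$S(y,x,t)=\frac{\|x-y\|^2_{M^{-1}}}{2t}+\Theta_0\Big(Ax+b,\frac{A(x-y)}t,K,t\Big),$$
*and $V(x,t)=\inf_y\{\Phi(y)+S(y,x,t)\}$. In particular, if $\Phi$ is semialgebraic, then $V$ is semialgebraic jointly in $(x,t,A,b,M)$.*

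*(b) If $\Phi=\frac1{2\kappa}\|\cdot-y\|_{M^{-1}}^2$ with $0<\kappa<\infty$, then*
$$V(x,t)=\frac{\|x-y\|^2_{M^{-1}}}{2(t+\kappa)}+\Theta_\kappa\Big(Ax+b,\frac{A(x-y)}{t+\kappa},K,t\Big).$$

*(c) If $\Phi=\langle p,\cdot\rangle$, then $V(x,t)$ equals*
$$V(x,t;p)=\langle p,x\rangle-\tfrac t2\|p\|_M^2+\Theta_\infty(Ax+b,AMp,K,t).$$

*(d) If $W$ is convex, $\Phi:\mathbb R^n\to\mathbb R$ is convex, and $W(x)<\infty$, then*
$$V(x,t)=\sup_p\{V(x,t;p)-\Phi^*(p)\}.$$

*Proof.* The integrand in (2.3) is polynomial or $+\infty$ on each of a bounded number of intervals. Their endpoints are knots of $\mu$ or roots of quadratic polynomials. Hence the cost is semialgebraic in the knots, the coefficients, and the parameters. By the Tarski–Seidenberg theorem [4], so is its infimum.

In (a)–(c), the problem with $W=0$ is solved by a straight line $\bar x(\cdot)$. Its velocity is $(x-y)/t$, $(x-y)/(t+\kappa)$, or $Mp$, respectively, and its cost is the explicit part of the formula. Write a general trajectory as $\bar x+\eta$. Since $\bar x$ minimizes a quadratic functional, the additional cost is
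$$\frac{\|\eta(0)\|_{M^{-1}}^2}{2\kappa}+\int_0^t\Big(\tfrac12\|\dot\eta\|_{M^{-1}}^2+W(\bar x+\eta)\Big)ds,\tag{2.4}$$
with the same conventions for $\kappa=0,\infty$. For $\eta=MA^T\mu$, this is the cost in (2.3). So the value is at most the stated expression.

Conversely, $W$ is lower semicontinuous and bounded below by a function of linear growth. Hence a finite infimum of (2.4) is attained. By Theorem 2.1, the minimizer $\eta$ has at most $N(m)$ arcs. Project it onto the range of $MA^T$, orthogonally for $\|\cdot\|_{M^{-1}}$. The kernel of this projection is $\ker A$, so the cost does not increase. The projected curve is $MA^T\mu$, where $\mu$ is a linear image of $\eta$ and is therefore admissible in (2.3). This proves (a)–(c).

In (d), the function $S(\cdot,x,t)$ is convex and proper. Moreover, $V(x,t;p)=\inf_y\{S(y,x,t)+\langle p,y\rangle\}$. The claim is thus Fenchel's duality theorem for $\inf_y\{S+\Phi\}$. ∎

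**Remark 2.2.** For the separable costs of [6], statement (d) is the Hopf-type formula proved there, and $V(x,t;p)$ is computed there explicitly.

### 2.3 An extension to time-dependent costs

Because $N(m)$ does not depend on $M$, the bound passes to degenerate limits. This covers, for instance, polyhedral obstacles that move with constant velocities.

**Proposition 2.3.** *Let the state cost $W(s,x)$ be piecewise affine of size $m$ on $\mathbb R\times\mathbb R^n$. If two points are joined on $[0,t]$ by a curve of finite action, then some minimizer joining them has at most $N(m)$ parabolic arcs.*

*Proof.* Add a state variable $\sigma$ with $\sigma(0)=0$ and $\sigma(t)=t$, and minimize
$$\int_0^t\Big(\tfrac k2(\dot\sigma-1)^2+\tfrac12\|\dot x\|_{M^{-1}}^2+W(\sigma,x)\Big)ds .$$
Up to a constant, this is an action covered by Theorem 2.1. Its minimum is at most the original infimum, so the minimizers are bounded in $H^1$ as $k\to\infty$. A subsequence converges uniformly to a curve $(s,x(s))$, and $x(\cdot)$ is optimal by lower semicontinuity. A uniform limit of curves with at most $N(m)$ parabolic arcs has at most $N(m)$ parabolic arcs. ∎

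## 3 Evaluation in high dimensions

The dimension enters Proposition 2.2 only through matrix products. Although we have no explicit bound on $N(m)$, the rest of the formula can be found by a terminating computation.

**Proposition 3.1.** *From a pattern $\mathcal P$ one can compute a procedure that, given $M$ and $M^{-1}$, evaluates $S$ and the values in Proposition 2.2(b),(c) exactly in every dimension. It uses $O(mn^2+m^2n)+C(m)$ arithmetic operations and comparisons, and selects one real root of a univariate polynomial of degree at most $C(m)$.*

*Proof.* Let $S_k$ be the infimum of the action over curves with at most $k$ arcs, for $n=m$ and $M=I$. The statement that $S_{k+1}=S_k$ for all $(A,b,y,x,t)$ is decidable [4], and it holds for $k=N(m)$. Hence a search finds some $k$ for which it holds. Repeatedly replacing $k+1$ consecutive arcs by $k$ arcs, at arbitrarily small extra cost, then gives $S_k=S$.

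All arguments of $\Theta$ in Proposition 2.2 have $v\in\operatorname{range}K$. They therefore also arise for $n=m$, $M=I$, and $A=K^{1/2}$. Thus $k$ may replace $N(m)$ in (2.3) at these arguments. A cylindrical algebraic decomposition [4] of the graph of the resulting function gives the procedure. ∎

## 4 Summary

We have bounded the number of arcs of optimal trajectories for a constant quadratic kinetic energy and an arbitrary lower semicontinuous state cost with finitely many affine pieces. The bound depends only on the size of the state cost. It yields exact representation formulas that are uniform in the coefficients and in the dimension. We do not claim that these formulas are practical for large $m$. An explicit estimate of $N(m)$, and an extension to dynamics with drift, remain open.

## Appendix A. Some technical lemmas for Section 2

We keep the notation of the proof of Theorem 2.1 and write $w(t)=W(x(t))$. This function is lower semicontinuous. The piece $j$ is *used* at time $t$ if $x(t)\in C_j$ and $w(t)=\ell_j(x(t))$.

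We need two consequences of minimality. First, let $z$ be any parabola, and let $y$ have the same endpoints as $x$ on an interval $J$. Integration by parts gives
$$\int_J\Big(\tfrac12|\dot x-\dot z|^2+W(x)-\langle\ddot z,x\rangle\Big)\le\int_J\Big(\tfrac12|\dot y-\dot z|^2+W(y)-\langle\ddot z,y\rangle\Big).\tag{A.1}$$

Second, on an interval disjoint from $\Sigma$, we have $\ddot x=a_G$ for some face $G$. Indeed, on some subinterval, $x$ stays in the relative interior of one face $G$ and $w=\ell_G(x)$. Since $W\le\ell_G$ on $G$, variations inside $G$ give $\ddot x=a_G$.

**Lemma A.1.** *After a translation, and possibly a reversal, of time, a long interval exists. Every long interval $I$ has the following properties.*

*(a) If $I$ is cut at $O(1)$ points, then one part is long. There is a long interval $I'$ deep inside $I$, meaning that both components of $I\setminus I'$ are long. We can make $\#I'$ tend to infinity arbitrarily slowly.*

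*(b) Suppose that some times in $I$ carry labels from a set of size $O(1)$. Then there are a long $I'\subset I$ and $\sigma=o(\min I')$ such that each label occurring in $I'$ also occurs in $I$ at a time at most $\sigma$.*

*(c) Call a set* recurrent *if, for some constant $L$, it meets every interval $J\subset I$ with $\#J\ge L$. Given sets $B_1\subset B_2\subset\cdots$, either some $B_L$ is recurrent, or a long subinterval misses $B_{L_\nu}$ for some $L_\nu\to\infty$.*

*(d) Every interval $J\subset I$ is a union of at most $C(\#J+1)$ intervals $[s,t]$, each of which satisfies $t\le2s$ or is disjoint from $\Sigma$.*

*Proof.* Let $T_0\subset\Sigma$ have $2^\nu$ points. Let $T_{i+1}$ consist of the points of $T_i$ in the more populated half of its convex hull. The diameters satisfy $d_{i+1}\le d_i/2$, and $d_i>0$ for $i<\nu$. Place the origin at a point of $T_\nu$. Each $T_i$ with $i<\nu$ contains a point of absolute value in $[d_i/2,d_i]$. At least half of these points have the same sign, and they span a long interval.

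Statement (a) is immediate. For (b), cut $I$ at the infimum of the times carrying each label, and choose a long part. Let $\sigma$ be twice its left endpoint, and go deep inside it. Statement (c) follows by a diagonal argument. For (d), use the two end fragments of $J$, the dyadic intervals that meet $\Sigma$, and the maximal runs of the other dyadic intervals. ∎

The next lemma describes a polyhedron as seen from a moving parabola. Its constants do not depend on the angles of the polyhedron.

Let $P$ be a convex polyhedron with $O(1)$ faces, and let $\Gamma$ be a parabola in the same Euclidean space. For each face $F$ of $P$, set
$$P(t)=t^{-2}(P-\Gamma(t)),\qquad b_F(t)=\Pi_{\operatorname{aff}F}\Gamma(t)-\Gamma(t)=b_0+b_1t+b_2t^2 .$$
Note that $2b_2=-Q_F^\perp\ddot\Gamma$. We call $(P,\Gamma)$ *prepared* on $I=[t_-,t_+]$ if every face satisfies $|b_F(t)|\ge\frac12|b_2|t^2$ on $I$ and is of one of two kinds:

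- *far*: $\inf_I|b_F(t)|/t^2\to\infty$;
- *near*: $b_2=O(1)$ and $|b_0|/t_-^2+|b_1|/t_-\to0$.

This property passes to subintervals.

**Lemma A.2.** *Any $O(1)$ pairs can be prepared on a long subinterval of a given long interval. For a pair prepared on $I$, the following statements hold.*

*(a) Let $\zeta_0\in P(t_0)$, with $t_0\in I$ and $\zeta_0=O(1)$. Then*
$$\operatorname{dist}(\zeta_0,P(\tau))=o\big(t_-/\min(t_0,\tau)\big)\quad\text{for }\tau\in I .$$
*Moreover, for any Lipschitz curve $\zeta(\tau)=O(1)$, the projection $\hat\zeta(\tau)=\Pi_{P(\tau)}\zeta(\tau)$ satisfies $|\hat\zeta'|\le|\zeta'|+o(t_-/\tau^2)$.*

*(b) Let $Z$ be a parabola on $[s,t]\subset I$ with $\ddot Z=\ddot\Gamma$ and $Z(s),Z(t)\in P$. Assume that*
$$|Z-\Gamma|+\operatorname{dist}(\Gamma,P)\le v\tau+o(\tau^2)\quad\text{for }\tau\in[s,t],$$
*and that each number $|Q_F^\perp\ddot\Gamma|$ is at most $\mu$ or at least $c$. Then $e=Z-\Pi_PZ$ satisfies*
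$$\int_s^t|\dot e|^2\le\mu^2(t-s)^3+Cv^3 .$$

*Proof.* Cut the interval wherever two of the nonzero monomials $|b_0|$, $|b_1|t$, $|b_2|t^2$, $t^2$ with different exponents coincide. Deep inside a long part, the ratio of any two such monomials tends uniformly to $0$ or to $\infty$. This prepares the pairs.

Call a face *active* if it is the smallest face containing the projected point. The projection then equals the projection onto the affine hull of that face. Along a Lipschitz curve, the derivatives of the two projections agree almost everywhere on the set where the face is active.

(a) Where $F$ is active, $\hat\zeta=Q_F\zeta+b_F/\tau^2$, and the two terms are orthogonal. So $F$ is near wherever $\hat\zeta=O(1)$, and the derivative bound holds there. Apply this to $\zeta\equiv\zeta_0$, starting from $t_0$. By continuity, $\hat\zeta$ stays bounded, and integration gives the distance bound. Thus each $P(\tau)$ contains a point of norm $O(1)$. Hence $\hat\zeta=O(1)$ for every bounded $\zeta$, which proves the second claim.

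(b) Where $F$ is active, we have $e=Q_F^\perp e$ and $\dot e=Q_F^\perp\dot Z$. Since $e$ vanishes at $s$ and $t$, integrating the derivative of $\langle e,\dot Z\rangle$ gives
$$\int_s^t|\dot e|^2=-\int_s^t\langle e,Q_F^\perp\ddot\Gamma\rangle .$$
Let $\rho=v\tau+o(\tau^2)$ be the assumed bound. Then $|e|\le\rho$ and $|b_F|\le|\Pi_PZ-\Gamma|\le\rho$. By preparation, $|Q_F^\perp\ddot\Gamma|\le4\rho/\tau^2$.

Where $|Q_F^\perp\ddot\Gamma|\ge c$, this forces $\tau\le Cv$ and $\rho\le2v\tau$. The integrand is then at most $16v^2$ in absolute value, so these times contribute at most $Cv^3$. The other times contribute at most
$$\mu\int|e|\le\tfrac12\mu^2(t-s)^3+\tfrac12\int|\dot e|^2 .\qquad∎$$

Given the data $\pi,a,\omega$ of (2.2), define
$$P_j=\{(p,\ell_j(p)-\langle a,p\rangle):p\in C_j\},\qquad\Gamma=(\pi,\omega),\qquad X=(X_1,X_2)=t^{-2}(\xi,h).$$
If $j$ is used at time $t$, then $X(t)\in P_j(t)$. Let $\hat\zeta=(\hat\zeta_1,\hat\zeta_2)$ be a Lipschitz curve with $\hat\zeta(\tau)\in P_j(\tau)$ that equals $X$ at $s$ and $t$. Then (A.1), with $y=\pi+\tau^2\hat\zeta_1$, gives
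$$\int_s^t\big(\tfrac12|\dot\xi|^2+h\big)\le\int_s^t\tau^2\big(\tfrac12|2\hat\zeta_1+\tau\hat\zeta_1'|^2+\hat\zeta_2\big)d\tau.\tag{A.2}$$

**Lemma A.3.** *If $\mathrm H(1)$ holds, then $\mathrm H(\delta)$ holds for some $\delta\to0$.*

*Proof.* Prepare the pairs $(P_j,\Gamma)$ on $I=[t_-,t_+]$, and let $\mathcal A(t)=\int_{t_-}^t(\frac12|\dot\xi|^2+h)$. Label each time at which $X_2\le3$ by a piece used at that time. Take $I'$ and $\sigma$ from Lemma A.1(b). We claim that, for some constant $C_0$,
$$\Delta:=2|X_1|^2+X_2-3\mathcal A/t^3+C_0\sigma/t\ge0\quad\text{on }I'.\tag{A.3}$$

If $X_2(t)>3$, this follows from $\mathcal A\le t^3$. Otherwise, choose $s\le\sigma$ with the same label $j$ as $t$. Let $\zeta$ be affine from $X(s)$ to $X(t)$ on $[s,2s]$, and constant on $[2s,t]$. By Lemma A.2(a), its projection onto $P_j(\tau)$ satisfies $|\hat\zeta-X(t)|+\tau|\hat\zeta'|\le Cs/\tau$. Hence (A.2) gives
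$$\mathcal A(t)-\mathcal A(s)\le\tfrac13t^3\big(2|X_1(t)|^2+X_2(t)\big)+Cst^2 .$$
Since $\mathcal A(s)\le s^3$, this proves (A.3).

The Weiss functional $\Psi=\mathcal A/t^3-|X_1|^2-C_0\sigma/t$ is bounded on $I'$. Using $\dot\xi/t=2X_1+t\dot X_1$, we compute
$$t\dot\Psi=\tfrac12|t\dot X_1|^2+\Delta\ge0 .$$
Divide $I'$ into long parts whose number tends to infinity. On one part, $\Psi$ increases by at most some $\theta=o(1)$. Shrink this part to a long interval $I''$ with $\sqrt\theta\,\#I''\to0$. Then
$$\int_{I''}\big(\tfrac12|t\dot X_1|^2+\Delta\big)\frac{dt}t\le\theta .$$

Decompose $I''$ as in Lemma A.1(d). On a part $[s,t]$ with $t\le2s$, the function $X_1$ varies by at most $C\sqrt\theta$, by the Cauchy–Schwarz inequality. On any other part, $\tau\dot X_1=c_1/\tau+c_2/\tau^2$. The integral bound on $[s,2s]$ then gives $|c_1|/s+|c_2|/s^2\le C\sqrt\theta$, and the same conclusion follows. Thus $X_1=y_*+o(1)$ on $I''$, where $y_*=O(1)$ does not depend on time.

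Since $X_2=\Delta+|X_1|^2+3\Psi+2C_0\sigma/t$, we also have $X_2=\Delta+h_*+o(1)$, where $h_*$ does not depend on time. Set
$$\tilde\pi=\pi+t^2y_*,\qquad\tilde\omega=\omega-2\langle y_*,\tilde\pi\rangle+h_*t^2 .$$
The corresponding functions in (2.2) satisfy
$$\tilde\xi=o(t^2),\qquad\dot{\tilde\xi}=t^2\dot X_1+o(t),\qquad\tilde h=t^2(\Delta+o(1)).$$
These relations give $\mathrm H(o(1))$ on $I''$. ∎

It remains to prove the gap estimate. Near the parabola, forces that do not tend to zero act like walls, and all other forces have size at most $\varepsilon$. We use this to show that the trajectory settles on one level of the cost, up to errors governed by $\varepsilon$.

**Lemma A.4.** *Assume $\mathrm H(\delta)$ with $\delta\to0$. Pass to a subsequence along which each element of $\mathcal S$ either tends to zero or is at least $c$. Let $\varepsilon$ be the largest element of the first kind. Then $\mathrm H(C\varepsilon)$ holds.*

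*Proof.* We repeatedly replace the long interval $I$ by a long subinterval. Estimates already obtained remain available on the larger intervals.

**Step 1: flat faces.** Prepare the pairs $(P_j,\Gamma)$, and identify the faces of $P_j$ with those of $C_j$. A face $G$ is *close* if $b_G=o(t^2)$ on $I$. Every other face satisfies $|b_G|\ge ct^2$. A close face is *flat* if $|a_G-a|\to0$.

If $G$ is close, then
$$\Gamma+b_G=\big(\pi_G,\ \ell_G(\pi_G)-\langle a,\pi_G\rangle\big),$$
where $\pi_G$ is a parabola in $\operatorname{aff}G$ with $\ddot\pi_G=a+o(1)$. Hence $Q_G^\perp a\to0$. It follows that close faces which are not flat satisfy $|a_G-Q_Ga|\ge c_0$ for a constant $c_0>0$.

For a flat face, put $g_G(t)=\ell_G(x(t))$. The last display gives
$$g_G-\langle a,x\rangle-\omega=o(t^2),\qquad\ddot\omega=\tfrac12(|a_G|^2-|a|^2)+o(1).$$
By the definition of $\varepsilon$, any two flat faces therefore satisfy
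$$|a_G-a_{G'}|\le\varepsilon,\qquad\big||a_G|^2-|a_{G'}|^2\big|\le\varepsilon^2.\tag{A.4}$$

Choose $\eta\to0$ so slowly that $\delta^2$, $\varepsilon^2$, and all the functions $(g_G-\langle a,x\rangle-\omega)/t^2$ with $G$ flat are $o(\eta)$. Put $g_\infty=\langle a,x\rangle+\omega+\eta t^2$. Call $t$ *low* if $w(t)<g_\infty(t)$. By (2.2), every interval $[t/2,t]\subset I$ contains low times, and $X=o(1)$ at low times.

Label each low time by a piece used at that time, and apply Lemma A.1(b). Let $t$ be a low time with label $j$ in the resulting interval, and let $s=o(t)$ be an earlier one with the same label. On $C_j$, consider the convex function
$$f(p)=\ell_j(p)-\langle a,p\rangle+\tfrac{c_0}2|p-x(t)| .$$
We claim that the image of $\{f\le f(x(t))\}$ in $P_j(t)$ consists of points of norm $o(1)$.

Suppose not. By convexity, for each small constant $\theta>0$, this image contains a point $\zeta^*$ with $|\zeta^*|=\theta$. Since $\zeta_2^*\le-\frac{c_0}2|\zeta_1^*|+o(1)$, we have $\zeta_2^*\le-c\theta$. Let $\zeta$ be piecewise affine, with values $X(s),0,0,\zeta^*,X(t)$ at the times $s,2s,t/3,2t/3,t$. By Lemma A.2(a) and convexity of $P_j(\tau)$, its projection satisfies $\hat\zeta=\zeta+o(1)$ and $\tau|\hat\zeta'|\le C\theta+o(1)$. Then (A.2) gives
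$$-\delta^2t^3\le\big(C\theta^2-c\theta+o(1)\big)t^3,$$
with $C,c$ independent of $\theta$. This is false for small $\theta$, which proves the claim.

Hence $f$ has a minimizer $p(t)$, and the smallest face $G$ containing it is close. Optimality along $G$ gives $|a_G-Q_Ga|\le c_0/2$, so $G$ is flat. From now on, $G$ is the *label* of $t$. The inequality $f(p(t))\le f(x(t))$ yields
$$c\,|p(t)-x(t)|\le\alpha(t):=w(t)-g_G(t)=o(t^2).\tag{A.5}$$

**Step 2: a shortcut inequality.** Fix a flat face $G_0$. Put $a_0=a_{G_0}$ and $\pi_0=\pi+\frac12(a_0-a)t^2$. Then $|x-\pi_0|\le\delta_0t^2$ for some positive $\delta_0\to0$. For an interval $J$, define
$$D(J)=\min_{q\in\mathbb R^n}\int_J|\dot x-a_0\tau-q|^2d\tau .$$
For each flat face $G$ of a piece $C_j$, let $P_G=\{(p,\ell_j(p)-\ell_G(p)):p\in C_j\}$. Prepare the pairs $(G,\pi_0)$ and $(P_G,(\pi_0,0))$.

We claim that, if $s$ and $t\ge4s$ are low times with the same label $G$, then
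$$\tfrac14D([s,t])+\int_s^t(w-g_G)\le C\big(\varepsilon^2t^3+\alpha(s)^{3/2}+\alpha(t)^{3/2}\big).\tag{A.6}$$
Write $D=D([s,t])$. Let $\mathcal R$ denote any quantity bounded by a constant times the right-hand side of (A.6), plus $o(D)$.

Let $z$ be the parabola with acceleration $a_0$ that agrees with $x$ at $s$ and $t$, so that $D=\int|\dot x-\dot z|^2$. The affine function $z-\pi_0$ has a slope $u$ with $|u|\le3\delta_0t$. If $|u|<2\sqrt{\delta_0}\,s$, set $v_0=0$. Otherwise, set $v_0=|u|$ and $T=|u|/\sqrt{\delta_0}\in[2s,t]$. In that case,
$$|x(T)-z(T)|\ge|u|(T-s)-2\delta_0T^2\ge|u|T/4,$$
so $D\ge|u|^3/(16\sqrt{\delta_0})$. In both cases, $|z-\pi_0|\le v_0\tau+o(\tau^2)$ and $v_0^3=o(D)$.

Let $Z$ be the parabola with acceleration $a_0$ through $p(s)$ and $p(t)$, and put $v=v_0+|p(t)-x(t)|/t$. By (A.5),
$$|Z-\pi_0|\le v\tau+o(\tau^2),\qquad v^3\le\mathcal R,\qquad\int_s^t|\dot Z-\dot z|^2\le\mathcal R .$$
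Lemma A.2(a), applied at the point $p(t)$, shows that $\operatorname{dist}(\pi_0,G)=o(\tau^2)$. For each face $F$ of $G$, the number $|Q_F^\perp a_0|$ belongs to $\mathcal S$. Hence Lemma A.2(b) applies with $\mu=\varepsilon$. The curve $Y=\Pi_GZ$ thus satisfies
$$\int_s^t|\dot Y-\dot z|^2\le\mathcal R,\qquad|Y-\pi_0|\le v\tau+o(\tau^2).$$

We now correct the endpoints of $Y$. Let $r=\sqrt{\alpha(t)}=o(t)$. If $r=0$, then $Y(t)=x(t)$ already. Otherwise, let $Z_1$ be the parabola on $[t-r,t]$ with acceleration $(a_0,0)$ that joins $(Y(t-r),0)$ to $(x(t),\alpha(t))$. Both points lie in $P_G$. Moreover, $|Z_1-(\pi_0,0)|\le2v\tau+o(\tau^2)$ and $G\times\{0\}\subset P_G$. By Lemma A.2(b) with $\mu=1$, the error $e=Z_1-\Pi_{P_G}Z_1$ satisfies
$$\int|\dot e|^2\le r^3+Cv^3\le\mathcal R .$$

On $[t-r,t]$, replace $Y$ by the $\mathbb R^n$-component $y$ of $\Pi_{P_G}Z_1$. Then $W(y)-\ell_G(y)\le\alpha(t)+|e|$, and the integral of this bound is at most $\mathcal R$. The $\mathbb R^n$-component of $Z_1$ differs from $z$ by an affine function that vanishes at $t$. The integral of its squared derivative is
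$$\frac{|Y(t-r)-z(t-r)|^2}r\le\frac{2|p(t)-x(t)|^2}r+2\int_s^t|\dot Y-\dot z|^2\le\mathcal R .$$

Make the same correction on $[s,s+\sqrt{\alpha(s)}]$. We obtain a curve $y$ with the same endpoints as $x$ such that
$$\int_s^t|\dot y-\dot z|^2\le\mathcal R,\qquad\int_s^t\big(W(y)-\ell_G(y)\big)\le\mathcal R .$$
By (A.1) and (A.4),
$$\tfrac12D+\int_s^t(w-g_G)\le\mathcal R+\int_s^t\langle a_G-a_0,y-x\rangle\le\mathcal R+\varepsilon t^{3/2}\big(\sqrt D+\sqrt{\mathcal R}\big).$$
Young's inequality now gives (A.6).

**Step 3: ordering the flat faces.** Let $k=g_G-g_{G'}$ for two flat faces. By (A.4), we have $|\langle a_G-a_{G'},a_0\rangle|\le C\varepsilon^2$. Hence, on $J=[s,t]$, the affine interpolant $k_J$ of $k$ at the endpoints satisfies
$$|k-k_J|\le C\varepsilon\sqrt{tD(J)}+C\varepsilon^2t^2\le CR(J),\tag{A.7}$$
where
$$E(J)=\varepsilon^2t^2+\sup_{s\le\tau\le t}\frac{D([s,\tau])}\tau,\qquad R(J)=\varepsilon t\sqrt{E(J)} .$$
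Both $E$ and $R$ increase with $J$.

A *window* at $\sigma$ is an interval $[s,4\sigma]\subset I$ with $s\le\sigma/4$. We call $k$

- *negligible* if there is a constant $L$ such that $\sup_J|k|\le LR(J)$ for all $J\subset I$ with $\#J\ge L$;
- *separated* if there is $L_\nu\to\infty$ such that $|k(\sigma)|>L_\nu R(J)$ for all $\sigma$ and all windows $J$ at $\sigma$ with $\#J\le L_\nu$.

Both properties pass to subintervals. We show that one of them holds on a long subinterval.

Let $B_L$ be the set of $\sigma$ that have a window $J$ with $\#J\le L$ and $|k(\sigma)|\le LR(J)$. By Lemma A.1(c), it suffices to prove that $k$ is negligible when some $B_L$ is recurrent.

In that case, let $L'$ be a large constant, and let $J=[s,t]$ satisfy $\#J\ge L'$. Put $\theta=\varepsilon\sqrt{E(J)}$. Take a terminal part $J'$ of $J$ with $\#J'=L'$. It contains two points $\sigma',\sigma\in B_L$ with $\sigma\ge4\sigma'$, together with their windows. Thus $|k(\sigma')|+|k(\sigma)|\le C\theta\sigma$.

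Let $q(\tau)$ be the slope of $k_{[\tau/2,\tau]}$. Applying (A.7) on $[\sigma',\sigma]$ gives $|q(\sigma)|\le C\theta$. Applying it on $[\tau/2,\tau']\subset J$ gives $|q(\tau)-q(\tau')|\le C\theta$ whenever $\tau\le\tau'\le2\tau$.

Next, consider an interval in $J$ that is disjoint from $\Sigma$ and whose endpoints have ratio at least two. There $\ddot x=a_F$ for some face $F$. Since $|x-\pi_0|\le\delta_0\tau^2$, we have $|a_F-a_0|\le C\delta_0$, and hence $|a_F-a_0|\le\varepsilon$. So $|\ddot k|\le C\varepsilon^2$, and $\dot k$ varies by at most $C\varepsilon^2t\le C\theta$ on this interval.

Lemma A.1(d), applied to $J'$, now gives $|q(t)|\le C\theta$. By (A.7) on $J$, the function $k_J$ has slope $O(\theta)$ and value $O(\theta t)$ at $\sigma$. Therefore $\sup_J|k|\le C\theta t=CR(J)$, so $k$ is negligible.

We may thus assume that every $k$ is negligible or separated. Define
$$\chi(t)=\varepsilon^2t^2+\max_{k\text{ negligible}}\ \sup_{[t/2,t]}|k| .$$
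Deep inside $I$, a separated $k$ has constant sign. Using a window with a large fixed value of $\#J$, we see that $\chi=o(|k|)$. By (A.7), the function $k$ is within $o(|k(\sigma)|)$ of an affine function on $[\sigma/4,4\sigma]$. Since it has constant sign, it follows that $|k(\tau)|\le3|k(\sigma)|$ for $\tau\in[\sigma/2,2\sigma]$.

Having a negligible difference is an equivalence relation on the flat faces. Take the minimum of the functions $g_G$ over each class. By the preceding paragraph, these minima can be numbered so that
$$g^1<\dots<g^{d}<g^{d+1}:=g_\infty\quad\text{on }I .$$
Every positive separated difference, and every gap $\gamma=g^{i'}-g^i$ with $i'>i$, satisfies
$$0<\gamma=o(t^2),\qquad\chi=o(\gamma),\qquad\gamma(\tau)\le5\gamma(\sigma)\ \text{ for }\ \tfrac12\le\tau/\sigma\le2.\tag{A.8}$$

**Step 4: the trajectory settles on one level.** We have $w\ge g^1$ on $I$. This follows from (A.5) at low times, and from $w\ge g_\infty$ at the other times. Let $i\le d$ be the largest index such that, along some subsequence, $w\ge g^i$ on a long subinterval. Pass to that subinterval, and put
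$$\beta=w-g^i\ge0,\qquad\gamma=g^{i+1}-g^i .$$
The set $\{\beta<\gamma\}$ is recurrent. For $i<d$, this follows from the maximality of $i$. For $i=d$, it is the set of low times.

Let $\Lambda$ be a large constant. Call a time $t$ deep inside $I$ *good* if $\beta(t)<\gamma(t)$ and
$$\beta(\tau)\ge\beta(t)/5\quad\text{whenever }|\tau-t|\le\Lambda\sqrt{\beta(t)} .$$
Every such time $t$ with $\beta(t)<\gamma(t)$ lies within $o(t)$ of a good time. Indeed, if the displayed condition fails, move to a time that violates it, and repeat. The total displacement is at most $2\Lambda\sqrt{\beta(t)}=o(t)$, and $\beta<\gamma$ persists by (A.8). If the process does not stop, then $\beta=0$ at its limit by lower semicontinuity, so the limit is good. In particular, good times are recurrent.

A good time is low. Its label satisfies $g_G\le w<g^{i+1}$, so it belongs to a class of index at most $i$. Apply Lemma A.1(b) to the good times, and call the resulting interval $I=[t_-,t_+]$. For each good $t\in I$, there is then a good $s\le t_-/4$ with the same label $G$. Goodness gives
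$$\beta(s)^{3/2}+\beta(t)^{3/2}\le\frac5\Lambda\int_s^t\beta .$$

In (A.6), write $w-g_G=\beta+k$ with $k=g^i-g_G$. There are two cases.

- If $G$ belongs to a lower class, then $k>0$. By (A.8), we have $k(s)^{3/2}+k(t)^{3/2}=o(\int_s^tk)$. Hence the terms involving $k$ can be dropped.
- If $G$ belongs to class $i$, then $k\le0$, so $\alpha\le\beta$ at $s$ and $t$. Applying (A.7) to the negligible differences gives $|k|\le C\chi(t)+C\varepsilon\sqrt{tD([s,t])}$ on $[s,t]$.

We fix $\Lambda$ so large that the terms $\beta^{3/2}$ are absorbed, and use Young's inequality. In both cases,
$$D([t_-,t])+\int_{t_-}^t\beta\le Ct\chi(t)\quad\text{for every good }t\in I.\tag{A.9}$$

If $t\ge4t_-$ is good, then (A.8) and (A.9) show that $\beta<\gamma$ somewhere in $[t/3,t/2]$. Hence there is a good time in $[t/4,3t/4]$. By recurrence, we may assume that $t_+$ is good. Descending from $t_+$, we find that $[\tau,4\tau]\cap I$ contains a good time for every $\tau\in I$.

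Let $L\ge3$ be a constant that works for all negligible differences, and choose $t_1$ with $\#[t_-,t_1]=L$. Let $t\ge t_1$ be good, and put $J=[t_-,t]$. For each $\tau\in J$, there is a good $\tau'$ with $\max(\tau,2t_-)\le\tau'\le\min(8\tau,t)$. By (A.9) and negligibility,
$$D([t_-,\tau])/\tau\le C\chi(\tau')\le CR(J).$$
Thus $E(J)\le C\varepsilon t\sqrt{E(J)}$, that is, $E(J)\le C\varepsilon^2t^2$. It follows that $R(J)\le C\varepsilon^2t^2$. For a general $t\in[t_1,t_+]$, we use a good time in $[t,4t]$ and obtain
$$\chi(t)\le C\varepsilon^2t^2,\qquad D([t_-,t])+\int_{t_-}^t\beta\le C\varepsilon^2t^3.\tag{A.10}$$

Let $\pi_1$ be the parabola with acceleration $a_0$ that agrees with $x$ at $t_1/2$ and $t_1$. The mean of $\dot x-\dot\pi_1$ over $[t/2,t]$ vanishes at $t=t_1$. By (A.10), it changes by at most $C\varepsilon t$ when $t$ is multiplied by a factor in $[1,2]$. Summing a geometric series, we see that this mean is $O(\varepsilon t)$. Therefore
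$$\int_{t_1}^t|\dot x-\dot\pi_1|^2\le C\varepsilon^2t^3,\qquad|x-\pi_1|\le C\varepsilon t^2 .$$

Finally, take $G$ in class $i$, and set $\omega_1=\ell_G(\pi_1)-\langle a_0,\pi_1\rangle$. Then
$$w-\langle a_0,x\rangle-\omega_1=\beta+(g^i-g_G)+\langle a_G-a_0,x-\pi_1\rangle=\beta+O(\varepsilon^2t^2).$$
Together with $\beta\ge0$ and (A.10), this proves $\mathrm H(C\varepsilon)$ on the long interval $[t_1,t_+]$. No step divided by $\varepsilon$, so the case $\varepsilon=0$ is included. ∎
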